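\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{itemsep=2pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\ep}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hall}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rg}{\mathbf{g}}
\newcommand{\rf}{\mathbf{f}}
\newcommand{\Fc}{F_{\mathrm{coarse}}}
\newcommand{\Ff}{F_{\mathrm{fine}}}
\newcommand{\EM}{\mathrm{EM}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\err}{err}
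\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\dist}{dist}

\title{Tight sample complexity of proper private learning\\ for Littlestone classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a class of Littlestone dimension $d$ and VC dimension $v$ can be \emph{properly} PAC learned, to error $\alpha$ with confidence $1-\beta$ and with $(\ep,\delta)$-differential privacy, from
\[
O\left(\frac{d}{\alpha\ep}\Big(\log\frac1\delta+\log\log\frac{ed}{\alpha\ep}\Big)+\frac{v\log(1/\alpha)+\log(1/\beta)}{\alpha}\right)
\]
examples. Ghazi, Golowich, Kumar and Manurangsi (STOC 2021) gave a proper learner with $\tilde O(d^6/(\alpha^2\ep))$ examples. Our bound also improves on the improper learner of Moran and Yan (2026), which has a single logarithm in place of the double one. In the worst case over classes, our bound is optimal up to a constant factor for all small $\alpha,\beta$ and all $\delta\le\min\{\ep^2/16,\,1/\log\frac{ed}{\alpha\ep}\}$, and so is its agnostic counterpart. The proof constructs an exponential mechanism for Littlestone classes from approximately superadditive set functions, which we call \emph{volumes}. The same mechanism sanitizes the class with $\tilde O(d^{3/2}\sqrt{v^\star}/(\alpha^2\ep))$ examples, where $v^\star$ is the dual VC dimension. This removes the dual Littlestone dimension from the bound of Ghazi et al.
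\end{abstract}

\section{Introduction}

A classifier trained on personal records may reveal those records. Differential privacy~\cite{DMNS06} limits what it can reveal, and private PAC learning~\cite{KLNRS08} asks how many examples are needed to learn under this constraint. For a finite class $\F$, the exponential mechanism~\cite{MT07} gives a simple answer. On any dataset, it privately selects a member of $\F$ whose expected number of mistakes is within $O(\log|\F|/\ep)$ of the minimum. The resulting learner is proper and tolerates arbitrary label noise.

For infinite classes, learning with approximate differential privacy is possible exactly when the Littlestone dimension $d$ is finite~\cite{ALMM19,BLM20}. Ghazi, Golowich, Kumar and Manurangsi~\cite{GGKM21} proved the first polynomial upper bound, $\tilde O(d^6)$, and their learner is proper. Lyu~\cite{Lyu26} lowered the exponent to five, and Moran and Yan~\cite{MY26} recently reached $O(d\log d)$. Neither of the two later theorems is stated for proper learners, and the learner of Moran and Yan draws its output from a class that can be strictly larger than $\F$.

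\subsection{Results}

Our main result determines the worst-case sample complexity of proper private learning in terms of the Littlestone dimension.

\begin{theorem}[Proper private learning; see Theorems~\ref{thm:pac} and~\ref{thm:lower}]\label{thm:intro-pac}
A class of Littlestone dimension $d$ and VC dimension $v$ has a proper $(\ep,\delta)$-differentially private learner, with error $\alpha$ and confidence $1-\beta$ on realizable distributions, that uses
\[
O\left(\frac{d}{\alpha\ep}\Big(\log\frac1\delta+\log\log\frac{ed}{\alpha\ep}\Big)+\frac{v\log(1/\alpha)+\log(1/\beta)}{\alpha}\right)
\]
examples. In the agnostic setting the last term becomes $(v+\log(1/\beta))/\alpha^2$. If $\alpha,\beta\le 1/100$ and $\delta\le\min\{\ep^2/16,\,1/\log\frac{ed}{\alpha\ep}\}$, each of the two bounds is optimal up to a constant factor for some class with $v=d$.
\end{theorem}

The earlier bounds for the realizable setting are as follows.
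\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\hline
 & Sample complexity & Stated as proper\\
\hline
Ghazi et al.~\cite{GGKM21} & $O\big(\frac{d^5v}{\alpha^2\ep}\log^2\frac{d}{\alpha\beta\ep\delta}\big)$ & yes\\
Lyu~\cite{Lyu26} & $\tilde O\big(\frac{d^5}{\alpha\ep}\log\frac1{\beta\delta}\big)$ & no\\
Moran and Yan~\cite{MY26} & $O\big(\frac{d}{\alpha\ep}\big(\log\frac1\delta+\log\frac{d}{\alpha\ep}\big)+\frac{\log(1/\beta)}{\alpha\ep}\big)$ & no\\
\hline
\end{tabular}
\end{center}
Up to constants, Theorem~\ref{thm:intro-pac} is never worse than any of them. Compared with Moran and Yan, it replaces $\log\frac d{\alpha\ep}$ by its logarithm and removes the factor $1/\ep$ from the confidence term. When $\delta$ is polynomially small in the sample size, the two leading terms are of the same order. In that regime the main gains are properness and the next theorem, from which Theorem~\ref{thm:intro-pac} follows.

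\begin{theorem}[Private empirical risk minimization; see Theorem~\ref{thm:erm}]\label{thm:intro-erm}
There is an $(\ep,\delta)$-differentially private algorithm that, on every dataset of $n$ examples, always returns a member of $\F$ whose number of mistakes exceeds the minimum over $\F$ by at most
\[
O\left(\frac{L_\gamma(\F)+\log(1/\gamma)}{\ep}\right),\qquad\text{where }\gamma=\Theta\Big(\frac{\delta^3}{\log(en)}\Big).
\]
Here $L_\gamma(\F)\le\min\{\log|\F|,\ d\log(1/\gamma)\}$ is the quantity of Definition~\ref{def:W}.
\end{theorem}

The quantity $L_\gamma(\F)$ can be much smaller than both terms of the minimum. For example, let $\F$ consist of the functions that are arbitrary on $d-1$ fixed points and have exactly one positive label on the rest of an infinite domain. This class is infinite and has Littlestone dimension $d$, while $L_\gamma(\F)\le d+\log(1/\gamma)$.

Our mechanism accepts any score that depends on boundedly many values of a hypothesis. This flexibility gives a new bound for private query release, or \emph{sanitization}.

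\begin{theorem}[Sanitization; see Theorem~\ref{thm:san}]\label{thm:intro-san}
A class of Littlestone dimension $d$ and dual VC dimension $v^\star$ can be sanitized to accuracy $\alpha$, with $(\ep,\delta)$-differential privacy, from $\tilde O\big(d^{3/2}\sqrt{v^\star}/(\alpha^2\ep)\big)$ examples.
\end{theorem}

The corresponding bound of~\cite{GGKM21} is $\tilde O(d^5v\sqrt{d^\star}/(\alpha^3\ep))$, where $d^\star\ge v^\star$ is the dual Littlestone dimension. Replacing $d^\star$ by $v^\star$ is part of the fifth open question in that paper. In terms of $d$ alone, they obtain $2^{O(2^d)}$. We identify the correct exponent.

\begin{corollary}\label{cor:san}
For fixed sufficiently small $\alpha,\beta,\ep$ and for $\delta=n^{-2}$, the worst-case sample complexity $n$ of sanitizing a class of Littlestone dimension $d$ is $2^{d/2}$, up to factors polynomial in $d$.
\end{corollary}

All of our results concern sample complexity, and we make no claim of computational efficiency.

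\paragraph{Techniques: volumes.}
The exponential mechanism samples from the distribution that maximizes expected score plus Shannon entropy. We replace the entropy by a regularizer that stays bounded on an infinite class. A \emph{volume} is a monotone set function whose total value grows by a factor of at most $e^\gamma$ when a set of hypotheses is split according to the label of one point. Every Littlestone class has a bounded volume that gives weight at least one to each hypothesis. Using volumes as codes yields a bounded entropy that obeys the chain rule up to an error $\gamma$. We combine two such entropies, at very different scales, so that the optimization problem also has an essentially unique solution.

\subsection{Related work}\label{sec:related}

\paragraph{Sample complexity of private learning.}
The closest work is that of Moran and Yan~\cite{MY26}. They run an exponential mechanism on a data-dependent list of $(d+1)$-locally realizable predictors, with a bonus for predictors of high rank. It is plausible that raising their locality parameter and applying the minimax argument of~\cite{GGKM21} would make their learner proper. That would still leave the term $d\log\frac{d}{\alpha\ep}$. For the special case of linear subspaces, they give a proper learner with no $\log d$ factor. Generic reductions from agnostic to realizable private learning appear in~\cite{ABMS20,LWY25}; we do not need them.

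Stemmer and Tsfadia~\cite{ST26} showed that $\Omega(d\log d)$ examples may be necessary for polynomially small $\delta$, even when $v\le2$. Dharangutte and Sanyal~\cite{DS26b} and Yu, Deng and Liu~\cite{YDL26} characterize the \emph{improper} sample complexity of each individual class, at constant accuracy and polynomially small $\delta$. In terms of $d$, the upper bound they state is that of~\cite{MY26}.

\paragraph{Private query release.}
The classical sanitizers~\cite{BLR08,DRV10,HR10} require the domain or the class to be finite. The sanitizer of~\cite{GGKM21} uses a reduction of Bousquet, Livni and Moran~\cite{BoLM20}, which runs an online learner on the dual class. Ours is the boosting-for-queries scheme of Dwork, Rothblum and Vadhan~\cite{DRV10}, with our mechanism in place of their weights on a finite set of queries.

\paragraph{Origins of the ingredients.}
Several parts of the proof adapt earlier ideas. Counting the leaves of a tree that a class can reach is the basis of Bhaskar's thicket shatter function~\cite{Bha17}, and $L_\gamma$ is a discounted form of this count. A different tree-based substitute for a log-partition function is used for sample compression in~\cite{SSC26}. Locally realizable predictors, and a bonus for predictors all of whose small version spaces are large, are used in~\cite{MY26}. Our Lemma~\ref{lem:local} is a real-valued analogue of their rank. Splitting a family until it is almost unanimous at every point, and then taking its majority, comes from stable regularity~\cite{MS14,MM22} and also appears in~\cite{MY26}. The minimax step that returns from a locally realizable predictor to $\F$ is due to~\cite{GGKM21}. To our knowledge, the entropy of volumes, the squaring argument and the two-scale regularizer are new.

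\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects definitions and the known results that we use. Section~\ref{sec:overview} describes the proof informally. Section~\ref{sec:volumes} develops volumes, and Section~\ref{sec:mechanism} builds the mechanism. Section~\ref{sec:apps} derives the learner and the sanitizer and proves the lower bounds. Section~\ref{sec:conclusions} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. Throughout, $\ep\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2]$.

\subsection{PAC learning and differential privacy}
Let $\Hall=\{-1,1\}^\X$ be the set of all hypotheses on a domain $\X$, and fix a class $\F\subset\Hall$. As in~\cite{GGKM21}, we take $\X$ and $\F$ to be countable to avoid questions of measurability. For $\A\subset\Hall$ and a set $T$ of examples $(x,b)\in\X\times\{-1,1\}$, let $\A|_T$ be the set of hypotheses in $\A$ that agree with all of $T$. We write $\err_P(f)$ for the probability that $f$ mislabels an example drawn from $P$, and $\err_S(f)$ for the fraction of a dataset $S$ that it mislabels.

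An \emph{$(\alpha,\beta)$-accurate agnostic learner} receives $S\sim P^n$ and, for every $P$, returns $\hat f$ with $\err_P(\hat f)\le\inf_{f\in\F}\err_P(f)+\alpha$ with probability at least $1-\beta$. A \emph{realizable} learner has to do so only when some $f\in\F$ has $\err_P(f)=0$. A learner is \emph{proper} if its output always lies in $\F$.

An algorithm $A$ is \emph{$(\ep,\delta)$-differentially private} if $\Pr[A(S')\in\mathcal E]\le e^\ep\Pr[A(S)\in\mathcal E]+\delta$ for all events $\mathcal E$ and all datasets $S,S'$ of size $n$ that differ in one entry. An \emph{$(n,\alpha,\beta,\ep,\delta)$-sanitizer} is such an algorithm whose output is a function $\Est:\F\to[0,1]$, with the following guarantee for every $S$: with probability at least $1-\beta$, $|\Est(f)-\err_S(f)|\le\alpha$ for all $f\in\F$.

\begin{theorem}[Composition~\cite{DRV10}; {\cite[Theorem 3.20]{DR14}}]\label{thm:comp}
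For every $\delta'\in(0,1)$, an adaptive composition of $j$ algorithms that are each $(\ep_1,\delta_1)$-differentially private is
$\big(\ep_1\sqrt{2j\log(1/\delta')}+j\ep_1(e^{\ep_1}-1),\ j\delta_1+\delta'\big)$-differentially private.
\end{theorem}

\subsection{VC dimension and uniform convergence}
Let $v$ be the VC dimension of $\F$. The \emph{dual VC dimension} is the VC dimension of the class of evaluation maps $f\mapsto f(x)$, $x\in\X$. It is less than $2^{v+1}$~\cite{Ass83}. By the Sauer--Shelah lemma, a class of VC dimension at most $u\ge1$ induces at most $(ew/u)^u$ labelings of any $w\ge u$ points.

\begin{theorem}[See~\cite{BEHW89,AB99}]\label{thm:uc}
There is a constant $C_0$ such that, for every countable class $\F$ of VC dimension at most $v$, every distribution $P$ and $S\sim P^n$, each of the following holds with probability at least $1-\beta$.
\begin{enumerate}[label=(\roman*)]
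\item All $f\in\F$ satisfy $|\err_P(f)-\err_S(f)|\le C_0\sqrt{(v+\log(1/\beta))/n}$.
\item If $n\ge C_0(v\log(1/\alpha)+\log(1/\beta))/\alpha$, all $f\in\F$ with $\err_S(f)\le\alpha/2$ satisfy $\err_P(f)\le\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Trees and Littlestone dimension}
A \emph{tree} $\tau$ is a finite binary decision tree. Each internal node queries a point of $\X$ and has one child for each label. We write $\tau(g)$ for the leaf reached by a hypothesis $g$, and $|\ell|$ for the depth of a leaf $\ell$. The tree \emph{separates} a set of hypotheses if its members reach distinct leaves.

The \emph{Littlestone dimension} $\Ldim(\G)$ of a nonempty class is the largest depth of a complete tree all of whose leaves are reached by members of $\G$. It equals the optimal mistake bound for learning $\G$ online~\cite{Lit88}. If it is finite, then for every $x$ one of $\G|_{(x,1)}$ and $\G|_{(x,-1)}$ is empty or has smaller dimension than $\G$. We put $d=\Ldim(\F)\ge v$ and assume $1\le d<\infty$.

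For finite classes, von Neumann's theorem can be used in place of the following result.

\begin{theorem}[Hanneke, Livni and Moran~\cite{HLM21}]\label{thm:minimax}
Let $\Xi$ be a $0/1$ matrix with countably many rows and columns. Suppose that for some $t$ there are no rows $a_1,\dots,a_t$ and columns $b_1,\dots,b_t$ with $\Xi(a_i,b_j)=\mathbf 1[i\le j]$ for all $i,j$. Then
\[
\inf_{\pi}\sup_b\ \E_{a\sim\pi}\,\Xi(a,b)=\sup_{P}\inf_a\ \E_{b\sim P}\,\Xi(a,b),
\]
where $\pi$ and $P$ range over distributions on the rows and on the columns.
\end{theorem}

\subsection{Entropy}
In Sections~\ref{sec:volumes} and~\ref{sec:mechanism}, random hypotheses (written $\rf,\rg$) and auxiliary random variables take finitely many values. We use $H$ for Shannon entropy, $I$ for mutual information, $h$ for the binary entropy function and $\TV$ for total variation distance. If $F$ is a functional on distributions, then $F(\rg)$ is its value at the law of $\rg$, and
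\[
F(\rg\mid Z):=\sum_z\Pr[Z=z]\,F(\rg\mid Z=z).
\]
For a probability vector $p$ and reals $a_i$, the Gibbs inequality states that
\begin{equation}\label{eq:gibbs}
H(p)+\sum_ip_ia_i\le\log\sum_ie^{a_i},\qquad\text{with equality when }p_i\propto e^{a_i}.
\end{equation}
For distributions $\nu,\nu'$ with average $\bar\nu$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
H(\bar\nu)-\frac{H(\nu)+H(\nu')}2=\frac{\mathrm{KL}(\nu\|\bar\nu)+\mathrm{KL}(\nu'\|\bar\nu)}2\ge\frac{\TV(\nu,\nu')^2}2 .
\end{equation}

\section{Proof overview}\label{sec:overview}

This section is informal, and the proofs do not rely on it. Let $q(f)$ be $-\ep/2$ times the number of mistakes of $f$. By~\eqref{eq:gibbs}, the exponential mechanism samples from the maximizer of $H(\nu)+\E_\nu q$. Its analysis can be based on three properties of $H$.

First, $H$ has range $\log|\F|$, which gives accuracy. Second, $H$ obeys the chain rule. A change in one example can therefore be answered optimally by reweighting the labels of the points involved, while keeping the conditional distributions fixed. Third, $H$ is strongly concave, so every nearly optimal distribution is close to this reweighted one. We look for a functional with approximate versions of the last two properties and with range $O(d\log(1/\gamma))$.

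\paragraph{Part 1: A bounded entropy.}
Shannon entropy is the minimum of $\E\log(1/V(\{\rg\}))$ over probability measures $V$. Minimizing over volumes instead gives a concave functional $H_\gamma$. It is at most $L_\gamma(\F)$ on distributions over $\F$, and it obeys the chain rule at any one point up to an error $\gamma$.

This already handles finite classes. Take $(1-\kappa)H_\gamma+\kappa H$ with $\kappa\approx d/\log|\F|$. Its range is $L_\gamma(\F)+O(d)$, and an error of $\gamma$ in the objective moves the optimizer by $O(\sqrt{\gamma/\kappa})$ in total variation. So $\gamma\approx\kappa\delta^2$ suffices for privacy, and the size of the class enters only through $\log\log|\F|$.

\paragraph{Part 2: Strong concavity on an infinite class.}
No bounded functional is strongly concave on all distributions over an infinite set. However, for very small $\rho$, the functional $H_\rho$ nearly equals $H$ on \emph{shallow} distributions, whose support is separated by a tree of depth much less than $1/\rho$. It is therefore enough to find a shallow near-optimizer. To do so, we split a distribution until each piece is almost unanimous at every point, and we merge each piece into its majority hypothesis. A bonus for the majority pays for the entropy that is lost.

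The natural bonus for $g$ is the log-volume, at a scale $\sigma$, of a small version space around $g$. This choice alone fails. Version spaces are described by more than $1/\sigma$ examples, so the splitting tree is deeper than $1/\sigma$, and the errors in the chain rule add up to more than one. The remedy is that the \emph{square} of a volume has error $O(\sigma^2)$ per split. Squaring only doubles the range, and it allows trees of depth almost $1/\sigma^2$.

\paragraph{Part 3: Combining the scales.}
We take $\sigma$ polynomially small in $dn/\gamma$ and use the functional of Part~2 in the role of $H$ in Part~1. Its weight is $\kappa\approx1/\log(1/\sigma)$, which is the source of the $\log\log$ term. Merging may decrease $H_\gamma$, so we evaluate $H_\gamma$ on a random member of $\F$ that is coupled closely to the merged hypothesis. Finally, a majority hypothesis agrees with some member of $\F$ on every small set of points. By the minimax theorem it can be rounded into $\F$ with negligible error, without looking at the data.

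\section{Volumes and their entropy}\label{sec:volumes}

\begin{defn}[Volume]
A \emph{$\gamma$-volume} is a function $V$ from subsets of $\Hall$ to $[0,\infty)$ that is monotone under inclusion, has $V(\emptyset)=0$, and satisfies
\[
V(\A|_{(x,1)})+V(\A|_{(x,-1)})\le e^\gamma\,V(\A)\qquad\text{for all }\A\subset\Hall,\ x\in\X .
\]
We abbreviate $V(\{g\})$ to $V(g)$.
\end{defn}

Every finitely supported measure is a $\gamma$-volume. A nonnegative linear combination of $\gamma$-volumes is a $\gamma$-volume, and so is the restriction $\A\mapsto V(\A\cap\B)$ of a $\gamma$-volume to a set $\B$. The basic example is a discounted count of leaves.

\begin{defn}\label{def:W}
For $\G\subset\F$ and $\gamma>0$, let
\[
W_\gamma(\G):=\sup_{\text{trees }\tau}\ \sum_{\ell\in\tau(\G)}e^{-\gamma|\ell|},\qquad L_\gamma=L_\gamma(\F):=\log W_\gamma(\F),
\]
where $\tau(\G)$ is the set of leaves reached by members of $\G$.
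\end{defn}

\begin{lemma}\label{lem:W}
Let $0<\gamma\le1/6$. Then $\A\mapsto W_\gamma(\A\cap\F)$ is a $\gamma$-volume, $W_\gamma(\G)\ge1$ for every nonempty $\G\subset\F$, and
\[
d/2\le L_\gamma\le\min\{\log|\F|,\ d\log(1/\gamma)\}.
\]
\end{lemma}
\begin{proof}
We first show, by induction on $\tau$, that the sum in Definition~\ref{def:W} is at most $\gamma^{-j}$ whenever $\Ldim(\G)\le j$. For a tree with one node the sum is at most $1$. Otherwise the root splits $\G$ into two parts, one of which is empty or has dimension at most $j-1$. The sum is then at most $e^{-\gamma}(\gamma^{-j}+\gamma^{-j+1})\le\gamma^{-j}$. Thus $W_\gamma$ is finite and $L_\gamma\le d\log(1/\gamma)$. The bound $W_\gamma(\F)\le|\F|$ is immediate.

The tree with one node gives $W_\gamma(\G)\ge1$ for nonempty $\G$. A complete tree of depth $d$ with all leaves reached gives $L_\gamma\ge d(\log2-\gamma)\ge d/2$. Monotonicity is clear. Placing trees for $\G|_{(x,1)}$ and $\G|_{(x,-1)}$ below a root that queries $x$ gives $W_\gamma(\G)\ge e^{-\gamma}\big(W_\gamma(\G|_{(x,1)})+W_\gamma(\G|_{(x,-1)})\big)$.
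\end{proof}

The function $W_\gamma$ is also subadditive under unions. This justifies the example after Theorem~\ref{thm:intro-erm}, which is a union of $2^{d-1}$ classes of dimension one.

The next lemma makes a volume much more accurate at the cost of doubling its logarithm.

\begin{lemma}[Squaring]\label{lem:square}
If $V$ is a $\gamma$-volume with $0<\gamma\le1/2$, then $V^2$ is a $16\gamma^2$-volume.
\end{lemma}
\begin{proof}
Let $a\ge b$ be the values of $V$ on the two parts of a split of $\A$. If $b\le4\gamma a$, then monotonicity gives $a^2+b^2\le(1+16\gamma^2)a^2\le e^{16\gamma^2}V(\A)^2$. Otherwise
\[
\frac{(a+b)^2}{a^2+b^2}=1+\frac{2ab}{a^2+b^2}\ge1+\frac ba\ge1+4\gamma\ge e^{2\gamma},
\]
so $a^2+b^2\le e^{-2\gamma}(a+b)^2\le V(\A)^2$.
\end{proof}

\begin{defn}[Entropy at scale $\gamma$]
For a random hypothesis $\rg$, let
\[
H_\gamma(\rg):=\inf\Big\{\E\log\frac1{V(\rg)}\ :\ V\text{ is a $\gamma$-volume with }V(\Hall)\le1\Big\}.
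\]
\end{defn}

\begin{lemma}\label{lem:entropy}
Let $\rg$ be a random hypothesis, let $Z$ be jointly distributed with $\rg$, and let $x\in\X$.
\begin{enumerate}[label=(\roman*)]
\item $0\le H_\gamma(\rg)\le H(\rg)$.
\item If $V$ is a $\gamma$-volume, and always $\rg\in\B$ and $V(\rg)>0$, then $H_\gamma(\rg)+\E\log V(\rg)\le\log V(\B)$.
\item $H_\gamma(\rg\mid Z)\le H_\gamma(\rg)\le H(Z)+H_\gamma(\rg\mid Z)$. In particular, $H_\gamma$ is concave.
\item $H_\gamma(\rg)\ge H(\rg(x))+H_\gamma(\rg\mid\rg(x))-\gamma$.
\item $H_\gamma(\rg)\ge I(Z;\rg(x))+H_\gamma(\rg\mid Z)-\gamma$.
\item $H_\gamma(\rg)\ge H(\tau(\rg))-\gamma\depth(\tau)$ for every tree $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Every $V$ in the infimum has $V(\rg)\le1$, and the law of $\rg$ is one such $V$.

(ii) Use the volume $\A\mapsto V(\A\cap\B)/V(\B)$ in the infimum.

(iii) An infimum of linear functions of the law is concave, which is the first inequality. For the second, take a nearly optimal volume $V_z$ for the law of $\rg$ given $Z=z$, and put $V=\sum_z\Pr[Z=z]V_z$. For each $z$ we have $\log(1/V(\rg))\le\log(1/\Pr[Z=z])+\log(1/V_z(\rg))$. Apply this with $z=Z$ and take expectations.

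(iv) Let $V$ be a $\gamma$-volume with $V(\Hall)\le1$ and $\E\log(1/V(\rg))<\infty$. Put $p_b=\Pr[\rg(x)=b]$ and $w_b=V(\Hall|_{(x,b)})$, so that $w_1+w_{-1}\le e^\gamma$. Apply (ii) to each conditional law, and then~\eqref{eq:gibbs} with $a_b=\log w_b$:
\[
\E\log\frac1{V(\rg)}\ge H_\gamma(\rg\mid\rg(x))+\sum_{b:\,p_b>0}p_b\log\frac1{w_b}\ge H_\gamma(\rg\mid\rg(x))+H(p)-\gamma .
\]

(v) The two inequalities in (iii) give
\[
H_\gamma(\rg\mid\rg(x))\ge H_\gamma(\rg\mid\rg(x),Z)\ge H_\gamma(\rg\mid Z)-H(\rg(x)\mid Z).
\]
Substitute this in (iv).

(vi) Use induction on $\tau$, applying (iv) at the root and (i) at the leaves.
\end{proof}

\section{An exponential mechanism for Littlestone classes}\label{sec:mechanism}

In this section we fix an integer $N\ge1$ and a number $0<\gamma\le\gamma_0$, where $\gamma_0$ is a sufficiently small absolute constant. Put $Q:=\lceil dN/\gamma\rceil$. Then $d,N,1/\gamma\le Q$, and by the choice of $\gamma_0$ we may assume that $Q$ exceeds any given absolute constant. We use the following parameters, whose exponents have not been optimized:
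\begin{equation}\label{eq:params}
\sigma=Q^{-20},\quad \rho=Q^{-39},\quad k=Q^{22},\quad \eta=Q^{-26},\quad M=Q^{34},\quad \Lambda=Q^4,\quad \kappa=\frac1{40\log Q}.
\end{equation}
We also put $D:=3N+M\le 2M$ and $R:=L_\gamma+d$. By Lemma~\ref{lem:W} and direct calculation,
\begin{equation}\label{eq:sizes}
2L_\sigma\le d/\kappa\le Q^2,\qquad L_\gamma+2\le Q^2,\qquad \rho\,(2D+1)\le Q^{-4}.
\end{equation}

\subsection{Building block: locally realizable hypotheses}

Let $\U\supset\F$ be the set of hypotheses $g$ such that, on every set of at most $k$ points, $g$ agrees with some member of $\F$. The first lemma rounds such hypotheses into $\F$ by the argument of~\cite{GGKM21}.

\begin{lemma}[Rounding]\label{lem:round}
For each $g\in\U$ there is a finitely supported distribution $\pi_g$ on $\F$ such that $\Pr_{f\sim\pi_g}[f(x)\ne g(x)]\le Q^{-10}$ for every $x\in\X$.
\end{lemma}
\begin{proof}
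Let $P$ be a distribution on $\X$, with points labeled by $g$. By Theorem~\ref{thm:uc}(i), some sample of $k$ points estimates the error of every $f\in\F$ to within $C_0\sqrt{(d+1)/k}\le Q^{-10}/3$. Some $f\in\F$ agrees with $g$ on this sample, and so $\Pr_{x\sim P}[f(x)\ne g(x)]\le Q^{-10}/3$.

The matrix $\Xi(f,x)=\mathbf 1[f(x)\ne g(x)]$ has no triangular submatrix of order $2^{d+1}$, since binary search in one would give $\Ldim(\F)\ge d+1$. Theorem~\ref{thm:minimax} therefore gives a distribution on $\F$ that disagrees with $g$ with probability at most $2Q^{-10}/3$ at every point. Moving at most $Q^{-10}/3$ of its mass makes its support finite.
\end{proof}

We fix the distributions $\pi_g$ once and for all. Next we construct a very accurate volume in which each hypothesis is almost as heavy as a whole version space around it.

\begin{lemma}[A local volume]\label{lem:local}
There is a $\rho$-volume $U$ with the following properties.
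\begin{enumerate}[label=(\roman*)]
\item $U(g)\ge1$ for all $g\in\U$, and $\log U(\Hall)\le2L_\sigma$.
\item Every $g\in\U$ agrees with some set $T$ of at most $k$ examples for which $\log U(\Hall|_T)\le\log U(g)+Q^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a set $T$ of examples \emph{admissible} for $\A\subset\Hall$ if $|T|\le k$ and $\A\cap\U\subset\Hall|_T$. Put $\Phi(\A)=0$ if $\A\cap\U=\emptyset$, and otherwise
\[
\Phi(\A):=\inf\big\{e^{\sigma|T|}\,W_\sigma(\F|_T)\ :\ T\text{ is admissible for }\A\big\}.
\]
Larger sets have fewer admissible $T$, so $\Phi$ is monotone.

Suppose $\A\cap\U\ne\emptyset$. By the definition of $\U$, every admissible $T$ has $\F|_T\ne\emptyset$, so its term is at least $e^{\sigma|T|}$. The empty set is admissible and its term is $e^{L_\sigma}$. Hence $1\le\Phi(\A)\le e^{L_\sigma}$. Moreover $\sigma k=Q^2\ge L_\sigma$, so the infimum does not change if we require $|T|<k$. For such a $T$, the set $T\cup\{(x,b)\}$ is admissible for $\A|_{(x,b)}$. Lemma~\ref{lem:W} then gives
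\[
\sum_{b=\pm1}\Phi(\A|_{(x,b)})\le e^{\sigma(|T|+1)}\sum_{b=\pm1}W_\sigma(\F|_{T\cup\{(x,b)\}})\le e^{2\sigma}\cdot e^{\sigma|T|}W_\sigma(\F|_T).
\]
Taking the infimum over $T$ shows that $\Phi$ is a $2\sigma$-volume.

Let $U=\Phi^2$. This is a $\rho$-volume by Lemma~\ref{lem:square}, because $64\sigma^2\le\rho$, and it satisfies (i). For (ii), choose $T$ that nearly attains the infimum for $\{g\}$, and note that $T$ is admissible for $\Hall|_T$.
\end{proof}

\subsection{Building block: the regularizer}

Let $\rg$ be a random element of $\U$. The fine part of the regularizer is
\[
\Ff(\rg):=H_\rho(\rg)+\E\log U(\rg).
\]
If $\rg$ always lies in $\B$, then Lemma~\ref{lem:entropy}(i),(ii), Lemma~\ref{lem:local}(i) and~\eqref{eq:sizes} give
\begin{equation}\label{eq:fine-range}
0\le H_\rho(\rg)\le\Ff(\rg)\le\log U(\B)\le d/\kappa\le Q^2 .
\end{equation}

A \emph{lift} of $\rg$ is a joint law of a pair $(\rf,\rg)$ in which $\rf\in\F$ and $\rg$ has the given law. Its \emph{distortion} is
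\[
\dist(\rf,\rg):=\sum_{u\in\U}\ \sup_{x\in\X}\ \Pr[\rg=u,\ \rf(x)\ne u(x)],
\]
and its \emph{value} is $H_\gamma(\rf)-\Lambda\dist(\rf,\rg)$. Note that $\Pr[\rf(x)\ne\rg(x)]\le\dist(\rf,\rg)$ for every $x$. The coarse part $\Fc(\rg)$ is the supremum of the values of all lifts of $\rg$. The regularizer is
\[
F:=(1-\kappa)\Fc+\kappa\Ff .
\]

\begin{lemma}[Range and chain rule]\label{lem:chain}
Let $\rg$ be a random element of $\U$.
\begin{enumerate}[label=(\roman*)]
\item $-1\le F(\rg)\le R$.
\item If $Z$ is a function of $\rg$, then $F(\rg)\le H(Z)+F(\rg\mid Z)$.
\item If $Z=(\rg(x_1),\dots,\rg(x_m))$, then $F(\rg)\ge H(Z)+F(\rg\mid Z)-2m\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The lift that draws $\rf$ from $\pi_{\rg}$ has value at least $-\Lambda Q^{-10}\ge-1$. By Lemmas~\ref{lem:W} and~\ref{lem:entropy}(ii), every lift has $H_\gamma(\rf)\le L_\gamma$. So $-1\le\Fc\le L_\gamma$. Also $0\le\kappa\Ff\le d$ by~\eqref{eq:fine-range}.

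(ii) For $\Ff$ the inequality follows from Lemma~\ref{lem:entropy}(iii). For $\Fc$, take any lift of $\rg$. Conditioning on $Z=z$ gives a lift of the conditional law of $\rg$. Because $Z$ is a function of $\rg$, the distortion of the original lift equals the average of the conditional distortions. Now apply Lemma~\ref{lem:entropy}(iii) to $\rf$.

(iii) By induction it suffices to treat $Z=\rg(x)$. For $\Ff$, Lemma~\ref{lem:entropy}(iv) gives the inequality with error $\rho\le\gamma$. For $\Fc$, fix $\xi\in(0,1)$. For each label $b$ of positive probability, choose a lift of the law of $\rg$ given $Z=b$ whose value is within $\xi$ of the supremum. This value is at least $-2$, so the distortion is at most $(L_\gamma+2)/\Lambda\le Q^{-2}$.

Mix these lifts into a lift $(\rf,\rg)$ of $\rg$. Its distortion is the average of theirs, so $\Pr[\rf(x)\ne Z]\le Q^{-2}$. By Fano's inequality, $I(Z;\rf(x))\ge H(Z)-h(Q^{-2})\ge H(Z)-\gamma$. Lemma~\ref{lem:entropy}(v), applied to $\rf$, now gives
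\[
H_\gamma(\rf)\ge H(Z)+H_\gamma(\rf\mid Z)-2\gamma .
\]
Subtracting $\Lambda\dist(\rf,\rg)$ shows that $\Fc(\rg)\ge H(Z)+\Fc(\rg\mid Z)-2\gamma-\xi$. Let $\xi\to0$.
\end{proof}

Define the \emph{depth} of a distribution, or of a random hypothesis, as the least depth of a tree that separates its support.

\begin{lemma}[Strong concavity]\label{lem:concave}
If $\nu,\nu'$ are distributions on $\U$ of depth at most $D$, and $\bar\nu$ is their average, then
\[
F(\bar\nu)\ge\frac{F(\nu)+F(\nu')}2+\frac\kappa2\TV(\nu,\nu')^2-\gamma .
\]
\end{lemma}
\begin{proof}
Distortion is convex in the joint law, $H_\gamma$ is concave, and a mixture of lifts is a lift of the mixture. Hence $\Fc$ is concave.

Run a separating tree for $\nu$ and then one for $\nu'$. Each resulting leaf is reached by at most one hypothesis from each support, and one more query separates these two. So $\bar\nu$ has depth at most $2D+1$. By Lemma~\ref{lem:entropy}(vi) and~\eqref{eq:sizes}, $H_\rho(\bar\nu)\ge H(\bar\nu)-\gamma$. On the other hand $H_\rho(\nu)\le H(\nu)$ and $H_\rho(\nu')\le H(\nu')$. The remaining term of $\Ff$ is linear, so the lemma follows from~\eqref{eq:pinsker}.
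\end{proof}

The last lemma shows that little is lost by optimizing only over distributions of small depth.

\begin{lemma}[Merging]\label{lem:merge}
Let $\rg$ be a random element of $\U$, and let $Y\subset\X$ have at most $2N$ points. There is a random element $\rg'$ of $\U$, of depth at most $2N+M$, that always agrees with $\rg$ on $Y$ and satisfies $F(\rg')\ge F(\rg)-\gamma$.
\end{lemma}
\begin{proof}
\emph{The tree.} We build a tree $\tau$ in two phases, and we disregard nodes that $\rg$ reaches with probability zero. The first phase queries all points of $Y$. In the second phase, call a node \emph{settled} if, given that $\rg$ reaches it, every point has a label of probability greater than $1-\eta$. A settled node is a leaf. An unsettled node that lies below $M$ second-phase queries is also a leaf, and we call it \emph{cut}. At any other node, query a point at which both labels have conditional probability at least $\eta$. The depth of $\tau$ is at most $2N+M$.

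Write $Z=\tau(\rg)$. Each second-phase query has conditional entropy at least $h(\eta)\ge2\eta$. Shannon's chain rule therefore gives $H(Z)\ge2\eta M\Pr[Z\text{ is cut}]$. By Lemma~\ref{lem:entropy}(vi), \eqref{eq:sizes} and~\eqref{eq:fine-range}, we also have $H(Z)\le H_\rho(\rg)+1\le2Q^2$. Hence
\begin{equation}\label{eq:cut}
\Pr[Z\text{ is cut}]\le\frac{Q^2}{\eta M}=Q^{-6}.
\end{equation}

\emph{The merged hypothesis.} For a settled leaf $\ell$, let $g_\ell(x)$ be the more likely value of $\rg(x)$ given $Z=\ell$. If $T$ is a set of at most $k$ examples that agree with $g_\ell$, a union bound gives
\begin{equation}\label{eq:agree}
\Pr[\rg\notin\Hall|_T\mid Z=\ell]\le k\eta=Q^{-4}.
\end{equation}
In particular some member of $\U$ agrees with $T$, and hence so does some member of $\F$. Thus $g_\ell\in\U$. For a cut leaf $\ell$, let $g_\ell$ be any value of $\rg$ that reaches $\ell$. In both cases $g_\ell$ agrees with all labels on the path to $\ell$. So $\rg':=g_Z$ satisfies $\tau(\rg')=Z$, its support is separated by $\tau$, and it agrees with $\rg$ on $Y$.

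\emph{The fine part.} Let $\ell$ be settled, and let $T$ be the set that Lemma~\ref{lem:local}(ii) provides for $g_\ell$. Given $Z=\ell$, apply the upper bound in Lemma~\ref{lem:entropy}(iii) with the indicator of the event $\rg\in\Hall|_T$. By~\eqref{eq:fine-range} and~\eqref{eq:agree},
\[
\Ff(\rg\mid Z=\ell)\le h(Q^{-4})+\log U(\Hall|_T)+Q^{-4}\cdot Q^2\le\log U(g_\ell)+3Q^{-2}.
\]
For a cut leaf, $\Ff(\rg\mid Z=\ell)\le Q^2\le\log U(g_\ell)+Q^2$. By Lemma~\ref{lem:entropy}(iii) and~\eqref{eq:cut},
\[
\Ff(\rg)\le H(Z)+\Ff(\rg\mid Z)\le H(Z)+\E\log U(\rg')+3Q^{-2}+Q^{-4}.
\]
Since $Z=\tau(\rg')$, Lemma~\ref{lem:entropy}(vi) and~\eqref{eq:sizes} give $H(Z)\le H_\rho(\rg')+Q^{-4}$. Therefore $\Ff(\rg)\le\Ff(\rg')+5Q^{-2}$.

\emph{The coarse part.} Every lift $(\rf,\rg)$ of $\rg$ yields a lift $(\rf,\rg')$ of $\rg'$ with the same $\rf$. Its distortion satisfies
\begin{align*}
\dist(\rf,\rg')&\le\sum_\ell\sup_x\Pr[Z=\ell,\ \rf(x)\ne\rg(x)]+\sum_\ell\sup_x\Pr[Z=\ell,\ \rg(x)\ne g_\ell(x)]\\
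&\le\dist(\rf,\rg)+\eta+Q^{-6}.
\end{align*}
For the first sum we split the event $Z=\ell$ according to the value of $\rg$. For the second we used the definition of a settled leaf and~\eqref{eq:cut}. It follows that $\Fc(\rg)\le\Fc(\rg')+\Lambda(\eta+Q^{-6})\le\Fc(\rg')+2Q^{-2}$.

Each part decreases by at most $5Q^{-2}\le\gamma$, and so does $F$.
\end{proof}

\subsection{Overall mechanism}

A \emph{score} is a function $q:\Hall\to\mathbb R$. It is \emph{$m$-local} if $q(g)$ is determined by the values of $g$ on some fixed set of at most $m$ points. For an $N$-local score $q$, define
\[
J_q(\nu):=F(\nu)+\E_{g\sim\nu}\,q(g),\qquad\Gamma(q):=\sup_\nu J_q(\nu),
\]
where $\nu$ ranges over finitely supported distributions on $\U$. Applying Lemma~\ref{lem:merge} to a distribution within $\gamma$ of the supremum, we can fix a distribution $\nu_q$ of depth at most $D$ with $J_q(\nu_q)\ge\Gamma(q)-2\gamma$.

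The mechanism draws $g\sim\nu_q$ and outputs $f\sim\pi_g$. We write $\EM_q$ for the law of $f$, which is a distribution on $\F$. The number $\Gamma(q)$ plays the role of the log-partition function.

\begin{theorem}\label{thm:em}
Let $q$ be an $N$-local score and let $q^\star=\max_{f\in\F}q(f)$.
\begin{enumerate}[label=(\roman*)]
\item We have $q^\star-1\le\Gamma(q)\le q^\star+R$. With probability at least $1-4\gamma$, a draw $f\sim\EM_q$ satisfies $q(f)\ge q^\star-R-1-2\log(1/\gamma)$.
\end{enumerate}
Let $q'$ be another $N$-local score such that $s=q'-q$ is $m$-local, where $1\le m\le N$. Put $\zeta=72\sqrt{m\gamma\log Q}$.
\begin{enumerate}[label=(\roman*),start=2]
\item If $\max s-\min s\le\ep\le1$, then $\EM_{q'}(\mathcal E)\le e^\ep\,\EM_q(\mathcal E)+\zeta$ for all $\mathcal E\subset\F$.
\item If $0\le s\le1$, then $\Gamma(q')\le\Gamma(q)+2\,\E_{f\sim\EM_q}s(f)+\zeta$.
\end{enumerate}
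\end{theorem}
\begin{proof}
The functional $J_q$ differs from $F$ by a linear term. So it satisfies parts (ii) and (iii) of Lemma~\ref{lem:chain}, as well as Lemma~\ref{lem:concave}.

\emph{Proof of (i).} Since $k\ge N$, the maximum of $q$ over $\U$ is $q^\star$. The bounds on $\Gamma(q)$ now follow from Lemma~\ref{lem:chain}(i). Let $t=2\log(1/\gamma)\ge2$, and let $p$ be the probability under $\nu_q$ that $q(g)<q^\star-R-1-t$. Every distribution supported on this event has $J_q\le q^\star-1-t\le\Gamma(q)-t$. Lemma~\ref{lem:chain}(ii) gives
\[
\Gamma(q)-2\gamma\le J_q(\nu_q)\le h(p)+\Gamma(q)-pt .
\]
By~\eqref{eq:gibbs}, $h(p)-pt/2\le\log(1+e^{-t/2})\le\gamma$. Hence $p\le pt/2\le3\gamma$. By Lemma~\ref{lem:round}, rounding changes the value of an $N$-local score with probability at most $NQ^{-10}\le\gamma$. This proves (i).

\emph{Comparing $q$ with $q'$.} Partition $\U$ into nonempty cells $\U_i$ according to the labels of the points that determine $s$, and let $s_i$ be the value of $s$ on $\U_i$. Let $a_i$ be the supremum of $J_q$ over finitely supported distributions on $\U_i$. The corresponding supremum of $J_{q'}$ is $a_i+s_i$.

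Apply Lemma~\ref{lem:merge}, with $Y$ consisting of the points that determine $q$ and those that determine $s$. It gives a distribution $\mu_i$ on $\U_i$, of depth at most $2N+M$, with $J_q(\mu_i)\ge a_i-2\gamma$ and hence $J_{q'}(\mu_i)\ge a_i+s_i-2\gamma$. Define
\[
z=\sum_ie^{a_i},\qquad z'=\sum_ie^{a_i+s_i},\qquad\mu=\frac1z\sum_ie^{a_i}\mu_i,\qquad\mu'=\frac1{z'}\sum_ie^{a_i+s_i}\mu_i .
\]
Both $\mu$ and $\mu'$ have depth at most $m+2N+M\le D$. Lemma~\ref{lem:chain}(ii),(iii) and~\eqref{eq:gibbs} give
\begin{equation}\label{eq:sandwich}
\log z-4m\gamma\le J_q(\mu)\le\Gamma(q)\le\log z ,
\end{equation}
and the same holds for $q',\mu',z'$. Apply Lemma~\ref{lem:concave} to $\nu_q$ and $\mu$:
\[
\Gamma(q)\ge\frac{(\Gamma(q)-2\gamma)+(\Gamma(q)-4m\gamma)}2+\frac\kappa2\TV(\nu_q,\mu)^2-\gamma .
\]
Thus $\TV(\nu_q,\mu)^2\le8m\gamma/\kappa=320\,m\gamma\log Q\le(\zeta/4)^2$. The same argument applies to $q'$, so
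\begin{equation}\label{eq:close}
\TV(\nu_q,\mu)\le\zeta/4,\qquad\TV(\nu_{q'},\mu')\le\zeta/4 .
\end{equation}

\emph{Proof of (ii).} The assumption on $s$ gives $\mu'\le e^\ep\mu$ pointwise. By~\eqref{eq:close}, every $\B\subset\U$ satisfies $\nu_{q'}(\B)\le e^\ep\nu_q(\B)+(1+e)\zeta/4\le e^\ep\nu_q(\B)+\zeta$. The rounding step does not depend on the score, so it preserves this inequality.

\emph{Proof of (iii).} Clearly $\Gamma(q')\le\Gamma(q)+1$, so we may assume $\zeta\le1$, and then $m\gamma\le1$. By~\eqref{eq:sandwich} and the inequality $e^s\le1+2s$,
\[
\Gamma(q')\le\log z'=\log z+\log\E_\mu e^s\le\Gamma(q)+4m\gamma+2\,\E_\mu s .
\]
By~\eqref{eq:close} and Lemma~\ref{lem:round}, $\E_\mu s\le\E_{\EM_q}s+\zeta/4+\gamma$. Finally, $4m\gamma+2\gamma\le6\sqrt{m\gamma}\le\zeta/2$.
\end{proof}

\section{Proper learning and sanitization}\label{sec:apps}

\subsection{The proper learner}

We first prove the guarantee for arbitrary datasets.

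\begin{theorem}[Private empirical risk minimization]\label{thm:erm}
There is an absolute constant $c>0$ for which the following holds. Let $n\ge1$ and $\gamma=c\delta^3/\log(en)$. There is an $(\ep,\delta)$-differentially private algorithm that, on every dataset $S$ of size $n$, always outputs $\hat f\in\F$ with
\begin{equation}\label{eq:erm}
n\Big(\err_S(\hat f)-\min_{f\in\F}\err_S(f)\Big)\le\frac2\ep\Big(3L_\gamma(\F)+1+2\log\frac1\gamma\Big).
\end{equation}
The right-hand side is $O\big(\frac d\ep\log\frac{\log(en)}\delta\big)$.
\end{theorem}
\begin{proof}
Take $c\le\gamma_0$. Lemma~\ref{lem:W} gives the last assertion, and also $d\le R\le3L_\gamma$. If $n\le d$, any fixed member of $\F$ satisfies~\eqref{eq:erm}. So assume $n>d$, and use Theorem~\ref{thm:em} with $N=n\ge2$. The algorithm has two steps.
\begin{enumerate}
\item Draw $f\sim\EM_{q_S}$, where $q_S(g)=-\frac{\ep n}2\err_S(g)$.
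\item If $f$ satisfies~\eqref{eq:erm}, output it. Otherwise output a minimizer of $\err_S$ over $\F$.
\end{enumerate}
The output always satisfies~\eqref{eq:erm}. By Theorem~\ref{thm:em}(i), the second step changes the law of the output by at most $4\gamma$ in total variation.

If $S$ and $S'$ differ in one entry, then $q_{S'}-q_S$ is $2$-local and takes values in $[-\ep/2,\ep/2]$. By Theorem~\ref{thm:em}(ii), the algorithm is $(\ep,\delta')$-differentially private with
\[
\delta'=72\sqrt{2\gamma\log Q}+4(1+e)\gamma .
\]
Since $d<n$, we have $Q\le n^2/\gamma$. Hence $\log Q\le2\log(n/\gamma)\le2(5+\log(1/c))\log(en)/\delta$, and so $\gamma\log Q\le2c(5+\log(1/c))\,\delta^2$. For sufficiently small $c$ this gives $\delta'\le\delta$.
\end{proof}

\begin{theorem}[Proper private PAC learning]\label{thm:pac}
There is an absolute constant $C$ for which the following holds. Put
\[
n_0=\frac d{\alpha\ep}\Big(\log\frac1\delta+\log\log\frac{ed}{\alpha\ep}\Big).
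\]
The algorithm of Theorem~\ref{thm:erm} is a proper, $(\ep,\delta)$-differentially private, $(\alpha,\beta)$-accurate learner for $\F$
\begin{enumerate}[label=(\roman*)]
\item in the realizable setting, if $n\ge C\big(n_0+\frac{v\log(1/\alpha)+\log(1/\beta)}\alpha\big)$;
\item in the agnostic setting, if $n\ge C\big(n_0+\frac{v+\log(1/\beta)}{\alpha^2}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $a=d/(\alpha\ep)$ and $n=au$. Then $u\ge Cn_0/a\ge C\log2$, and $\log(en)\le u\log(ea)$. By Theorem~\ref{thm:erm}, the excess empirical error is at most
\[
O\Big(\frac d{\ep n}\log\frac{\log(en)}\delta\Big)=\alpha\cdot O\Big(\frac{n_0/a+\log u}u\Big).
\]
This is at most $\alpha/2$ when $C$ is large. Part (i) now follows from Theorem~\ref{thm:uc}(ii). For part (ii), Theorem~\ref{thm:uc}(i) shows that, with probability at least $1-\beta$, every $f\in\F$ has empirical error within $\alpha/4$ of its population error.
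\end{proof}

\subsection{Application to sanitization}

Following~\cite{DRV10}, we repeatedly sample hypotheses whose errors have been estimated poorly so far, and we fit a small synthetic dataset to them. The dual VC dimension bounds the number of hypotheses needed in each round. The potential $\Gamma$ bounds the number of rounds.

\begin{theorem}[Sanitization]\label{thm:san}
There is an absolute constant $C$ for which the following holds. If $\F$ has dual VC dimension at most $v^\star$, where $v^\star\ge1$, then $\F$ has an $(n,\alpha,\beta,\ep,\delta)$-sanitizer whenever
\[
n\ge C\cdot\frac{d^{3/2}\sqrt{v^\star}}{\alpha^2\ep}\cdot\log^{5/2}\frac n{\beta\delta}.
\]
\end{theorem}
\begin{proof}
Let $\lambda=\log\frac n{\beta\delta}$. For a sufficiently large constant $C_1$, put
\[
K=\lceil150\,d\lambda\rceil,\qquad p=\lceil28/\alpha^2\rceil,\qquad r=\lceil C_1v^\star\lambda/\alpha^2\rceil .
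\]
We take $C$ large in terms of $C_1$, so that $Kp\le n$ and $2Kr\le n^2$. Use Theorem~\ref{thm:em} with $N=m=3n$ and $\gamma=e^{-20\lambda}$. Then $R+1\le22d\lambda<K/6$ and $\log Q\le25\lambda$. As $n$ is large, $\zeta\le e^{-5\lambda}\le\min\{\frac1{12},\frac\delta{2n^2}\}$.

\emph{The algorithm.} Start with $q_1=0$. For $t=1,\dots,K$, do the following.
\begin{enumerate}
\item Draw $f_1,\dots,f_r$ independently from $\EM_{q_t}$.
\item For each $j$, let $y_j$ be $\err_S(f_j)$ plus independent Laplace noise of scale $\alpha/(4K)$.
\item Let $S_t$ be the first dataset of size $p$, in a fixed enumeration, such that $|\err_{S_t}(f_j)-y_j|\le3\alpha/8$ for all but at most $r/16$ indices $j$. If there is none, take the first dataset in the enumeration.
\item Set $q_{t+1}=q_t+s_t$, where $s_t(g)$ is $\frac2\alpha|\err_{S_t}(g)-\err_S(g)|-1$ clipped to $[0,1]$.
\end{enumerate}
Output the function $\Est(f)=\operatorname{median}_{t\le K}\err_{S_t}(f)$. All scores are determined by the points of $S,S_1,\dots,S_K$, so they are $N$-local.

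\emph{Privacy.} Regard all the $f_j$ and $y_j$ as released. The datasets $S_t$ and the output are functions of them. Fix the values released so far, and replace one entry of $S$. The change in $q_t$ is $N$-local and has absolute value at most $2K/(\alpha n)$. By Theorem~\ref{thm:em}(ii), each draw in step~1 is $(\ep_1,\zeta)$-differentially private, where $\ep_1=4K/(\alpha n)\le1$. Each answer in step~2 is $(\ep_1,0)$-differentially private. There are $2Kr$ releases, and
\[
\ep_1\sqrt{4Kr\log(2/\delta)}=O\Big(\frac{\sqrt{C_1v^\star}\,d^{3/2}\lambda^{5/2}}{\alpha^2n}\Big)\le\frac\ep2 .
\]
It follows that $2Kr\,\ep_1(e^{\ep_1}-1)\le4Kr\ep_1^2\le\ep/2$. Also $2Kr\zeta\le\delta/2$. Theorem~\ref{thm:comp} with $\delta'=\delta/2$ gives $(\ep,\delta)$-differential privacy.

\emph{Accuracy in one round.} Except with probability $Kre^{-K/2}\le\beta/2$, all noise terms have absolute value at most $\alpha/8$. Assume this event. Consider $p$ independent uniform draws from $S$. By Hoeffding's inequality, they estimate any one $\err_S(f_j)$ to within $\alpha/4$, except with probability $2e^{-p\alpha^2/8}\le1/16$. By averaging, the dataset sought in step~3 exists.

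For a dataset $S'$ of size $p$, let
\[
\B_{S'}=\{f\in\F:|\err_{S'}(f)-\err_S(f)|>\alpha/2\}.
\]
By step~3, at most $r/16$ of the $f_j$ lie in $\B_{S_t}$. On any $w\ge v^\star$ hypotheses, a single example induces one of at most $2(ew/v^\star)^{v^\star}$ patterns of mistakes. As $S$ is fixed, the sets $\B_{S'}$ induce at most $(2(ew/v^\star)^{v^\star})^p$ subsets of these hypotheses. This family of sets therefore has VC dimension $O(pv^\star\log p)=O(v^\star\lambda/\alpha^2)$.

Apply Theorem~\ref{thm:uc}(i) to this family and the sample $f_1,\dots,f_r$, conditionally on the earlier rounds, with failure probability $\beta/(2K)$. For large $C_1$ the deviation is at most $1/16$. So, with probability at least $1-\beta$, every round has $\EM_{q_t}(\B_{S_t})\le1/8$. Since $s_t$ vanishes on $\F\setminus\B_{S_t}$, this gives $\E_{\EM_{q_t}}s_t\le1/8$.

\emph{Accuracy of the output.} On this event, Theorem~\ref{thm:em}(iii) gives $\Gamma(q_{t+1})\le\Gamma(q_t)+1/3$ for all $t$. By Theorem~\ref{thm:em}(i), every $f\in\F$ satisfies
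\[
\sum_{t=1}^Ks_t(f)\le\Gamma(q_{K+1})+1\le R+1+\frac K3<\frac K2 .
\]
If $|\err_{S_t}(f)-\err_S(f)|>\alpha$, then $s_t(f)=1$. So this happens in fewer than half of the rounds, and the median is within $\alpha$ of $\err_S(f)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:san}]
We may take $v^\star=2^{d+1}$. With $\delta=n^{-2}$, the condition of Theorem~\ref{thm:san} then holds for some $n=O(2^{d/2}d^4)$. For the lower bound, consider the $2^d$ coordinate functions on $\{-1,1\}^{2^d}$, which form a class of Littlestone dimension $d$. A sanitizer for this class releases all one-way marginals. Bun, Ullman and Vadhan~\cite{BUV14} proved that releasing $w$ one-way marginals to small constant accuracy with $(O(1),o(1/n))$-differential privacy requires $n=\tilde\Omega(\sqrt w)$. Here $w=2^d$.
\end{proof}

\subsection{Lower bounds}

It remains to prove the optimality claim in Theorem~\ref{thm:intro-pac}. We use two standard arguments: the packing bound for point functions~\cite{BBKN14} and the coupon-collector bound for proper learners (see~\cite{BHMZ20}). Related lower bounds for product classes appear in~\cite{DS26a,YDL26}. We include the proof to make the range of parameters explicit.

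\begin{theorem}\label{thm:lower}
Let $d\ge1$, $\alpha,\beta\le1/100$ and $0<\delta\le\ep^2/16$. There is a finite class, of VC and Littlestone dimension $d$, for which every proper $(\ep,\delta)$-differentially private $(\alpha,\beta)$-accurate realizable learner needs
\[
n=\Omega\Big(\frac{d\log(1/\delta)}{\alpha\ep}+\frac{d\log(1/\alpha)+\log(1/\beta)}\alpha\Big)
\]
examples. For agnostic learners the same holds with $(d+\log(1/\beta))/\alpha^2$ as the last term.
\end{theorem}
\begin{proof}
For $m\ge2$, take the domain $([d]\times[m])\cup\{\bot\}$. For $a\in[m]^d$, let $f_a$ be positive exactly at the points $(i,a_i)$. The class of all $f_a$ shatters $\{(i,1):i\in[d]\}$. It can be learned online with $d$ mistakes, by predicting $-1$ except at points already seen to be positive. So both of its dimensions equal $d$.

It suffices to prove each term of the bound for some $m$, since we may then choose the $m$ that belongs to the largest term. The bounds $\Omega(\log(1/\beta)/\alpha)$ in the realizable case and $\Omega((d+\log(1/\beta))/\alpha^2)$ in the agnostic case are classical and hold without privacy~\cite{BEHW89,AB99}.

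For the two remaining terms, let $a$ be uniform in $[m]^d$, and let $f_b$ be the output of the learner. In both cases we use a distribution under which each index $i$ with $b_i\ne a_i$ contributes at least $8\alpha/d$ to the error. A successful run then has $b_i=a_i$ for at least $7d/8$ indices. So for some fixed $i$,
\begin{equation}\label{eq:recover}
\Pr[b_i=a_i]\ge\tfrac78(1-\beta)>\tfrac34 .
\end{equation}

\emph{The privacy term.} Let $m=\lceil1/\delta\rceil$. Put mass $8\alpha/d$ on each positive point of $f_a$ and the remaining mass on $\bot$. By Markov's inequality, with probability at least $7/8$ the point $(i,a_i)$ occurs at most $t=64\alpha n/d$ times in the sample. Replace its occurrences by the example $(\bot,-1)$. The resulting dataset is independent of $a_i$, so on it the learner has $b_i=a_i$ with probability $1/m$. Applying the privacy inequality once for each replacement, and using~\eqref{eq:recover}, we get
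\[
\frac12\le e^{\ep t}\Big(\frac1m+\frac\delta{e^\ep-1}\Big)\le e^{\ep t}\cdot\frac{2\delta}\ep .
\]
Hence $e^{\ep t}\ge\ep/(4\delta)\ge\delta^{-1/2}$, which means $n\ge d\log(1/\delta)/(128\alpha\ep)$.

\emph{The term $d\log(1/\alpha)/\alpha$.} Let $w=\lfloor1/(8\alpha)\rfloor\ge12$ and $m=w+1$. Use the uniform distribution on the $dw$ negative points of $f_a$ in $[d]\times[m]$. Suppose $n\le\frac14dw\log w$, and let $Z$ count the negative points in $\{i\}\times[m]$ that are absent from the sample. Then $\E Z\ge we^{-2n/(dw)}\ge\sqrt w>3$.

The events that two given points are absent are negatively correlated. So $\operatorname{Var}Z\le\E Z$, and Chebyshev's inequality gives $\Pr[Z=0]\le1/3$. Given the sample, $(i,a_i)$ is uniform among the $Z+1$ absent points of $\{i\}\times[m]$. Hence $\Pr[b_i=a_i]\le\frac12+\frac12\Pr[Z=0]\le\frac23$, which contradicts~\eqref{eq:recover}.
\end{proof}

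If $\delta\le1/\log\frac{ed}{\alpha\ep}$, the double logarithm in Theorem~\ref{thm:pac} is at most $\log(1/\delta)$. Theorems~\ref{thm:pac} and~\ref{thm:lower} together therefore prove Theorem~\ref{thm:intro-pac}.

\section{Conclusions}\label{sec:conclusions}

We constructed an approximately private exponential mechanism for every Littlestone class, in which $L_\gamma(\F)$ takes the place of $\log|\F|$. It gives proper learners of worst-case optimal sample complexity unless $\delta$ is very large. It also gives sanitizers whose cost does not involve the dual Littlestone dimension. We leave three questions open.

\begin{enumerate}
\item \textbf{The double logarithm.} We have not removed the factor $\log(en)$ from the choice of $\gamma$ in Theorem~\ref{thm:erm}. Is an excess of $O(d\log(1/\delta)/\ep)$ mistakes achievable for datasets of every size? For PAC learning, this matters only when $\delta>1/\log\frac{ed}{\alpha\ep}$.
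\item \textbf{Individual classes.} Our bounds are optimal in the worst case for a given $d$, but some classes, such as thresholds, need far fewer examples. How large can the gap be between the proper sample complexity of a class and the improper one characterized in~\cite{DS26b,YDL26}?
\item \textbf{The exponent in sanitization.} A sanitizer yields a learner, so by~\cite{ST26} the dependence on $d$ in Theorem~\ref{thm:san} must be at least nearly linear, even for bounded $v^\star$. Can $d^{3/2}$ be reduced to $d$?
\end{enumerate}

\end{document}
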